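# Exact Moment Conditions for the Strong Law When a Markov Chain Is Thinned with Nondecreasing Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the convergence conditions of Athreya, Doss and Sethuraman, averages of an integrable function along a Markov chain obey the strong law. We show by example that this can fail when the chain is thinned with nondecreasing gaps. The exact moment condition for all such chains and thinning schedules is $L\log L$, and it is already needed for one explicit schedule whose gaps are Fibonacci numbers. For geometrically ergodic chains the exact condition is $L\log\log L$. With nondecreasing gaps and the same convergence conditions, a first moment suffices if the chain is reversible, if it is a Gibbs sampler, or if each gap divides the next.

*Key words and phrases:* Thinning, ergodic theorem along subsequences, regeneration, Gibbs sampler.

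## 1 Introduction

Let $X_0,X_1,\ldots$ be a Markov chain on a measurable space $(\mathcal X,\mathcal B)$, with transition function $P$ and stationary probability measure $\pi$. We wish to estimate $\pi(f)=\int f\,d\pi$ from one run. If storage is limited and the length of the run is not fixed in advance, it is natural to record the chain less and less often.

A *schedule* is a sequence of integers $0=n_0<n_1<\cdots$. Its *gaps* are $d_k=n_k-n_{k-1}$, and it is *convex* if $d_1\le d_2\le\cdots$. Put
$$S_K(f)=\frac1K\sum_{k=1}^K f(X_{n_k}).$$
We say that *the strong law holds for $f$* if $P_x\{S_K(f)\to\pi(f)\}=1$ for $\pi$-almost all $x$.

Athreya, Doss and Sethuraman (1992), hereafter ADS, assume that there are a set $A$, a probability measure $\rho$ with $\rho(A)=1$, an integer $m\ge1$ and an $\epsilon>0$ such that
$$\pi\{x: P^n(x,A)>0\text{ for some }n\ge1\}=1,\tag{1.1}$$
$$P^m(x,\cdot)\ge\epsilon\rho(\cdot)\quad\text{for }x\in A,\tag{1.2}$$
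$$\text{g.c.d.}\{m:\text{(1.2) holds with some }\epsilon>0\}=1.\tag{1.3}$$
When $\mathcal B$ is countably generated, every irreducible aperiodic chain with a stationary probability measure satisfies these conditions. ADS prove that
$$\sup_{C\in\mathcal B}|P^n(x,C)-\pi(C)|\to0\quad\text{for $\pi$-almost all }x,\tag{1.4}$$
and that for $n_k=k$ the strong law holds for every integrable $f$. We call the chain *geometrically ergodic* if the left side of (1.4) is at most $M(x)\theta^n$, where $\theta<1$ and $\pi(M)<\infty$.

In discussing sampling plans, ADS propose keeping equally spaced observations in order to obtain a nearly independent sample. Growing gaps bring the sample still closer to independence. A first moment suffices both for the unthinned chain and for independent observations, so one might expect it to suffice in between. Our main result shows that it does not.

Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers. The *Fibonacci schedule* uses the gap $F_j$ exactly $F_j$ times, for $j=1,2,\ldots$. Its gaps are
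$$1,\ 1,\ 2,2,\ 3,3,3,\ 5,5,5,5,5,\ 8,\ldots,$$
and $n_k$ is of order $k^2$.

**Theorem 1** *Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing.*

*(a) Suppose that $\liminf_{y\to\infty}\psi(y)/\log y=0$. Then there are an irreducible, aperiodic, positive recurrent chain on a countable space and a function $f\ge0$ such that, for the Fibonacci schedule,*
$$\pi(f\psi(f))<\infty\quad\text{and}\quad P_x\Big\{\limsup_{K\to\infty}S_K(f)=\infty\Big\}=1\ \text{ for every }x.\tag{1.5}$$

*(b) There is a convex schedule, not depending on $\psi$, for which the same conclusion holds with a geometrically ergodic chain whenever $\liminf_{y\to\infty}\psi(y)/\log\log y=0$.*

*In both parts the chain satisfies (1.1)–(1.3), and $P$ is a product of two $\pi$-reversible transition functions.*

The next theorem shows that both lower bounds are exact.

**Theorem 2** *Suppose that (1.1)–(1.3) hold and that the schedule is convex. Then the strong law holds for $f$ if either*

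*(a) $\pi(|f|\log^+|f|)<\infty$, or*

*(b) the chain is geometrically ergodic and $\pi(|f|\log^+\log^+|f|)<\infty$.*

The failure in Theorem 1 depends on both the arithmetic of the gaps and the type of chain.

**Theorem 3** *Suppose that (1.1)–(1.3) hold and that the schedule is convex. Then the strong law holds for every integrable $f$ in each of the following cases:*

*(a) $d_k$ divides $d_{k+1}$ for every $k$;*

*(b) $P$ is reversible with respect to $\pi$;*

*(c) $P$ is a systematic scan Gibbs sampler for $\pi$ with finitely many coordinates (successive substitution sampling, in the language of ADS).*

For instance, using the gap $2^j$ exactly $2^j$ times requires only a first moment. The Fibonacci schedule has the same order of growth and requires $L\log L$.

Work on thinning in the simulation literature has mostly concerned variance and cost; see Owen (2017). The closest earlier strong laws that we know of are those for nonstationary mixing sequences. Berbee (1987) treated bounded variables and showed that some rate of mixing is needed. For unbounded variables there is the following result of Rio (1995); see also Chapter 3 of Rio (2017).

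**Theorem 4** *Let $\xi_1,\xi_2,\ldots$ be integrable and identically distributed, with strong mixing coefficients $\alpha(n)$. Let $Q$ be the upper quantile function of $|\xi_1|$, and let $\alpha^{-1}(u)=\#\{n\ge0:\alpha(n)>u\}$. If $\int_0^1Q(u)\log(1+\alpha^{-1}(u))\,du<\infty$, then $K^{-1}\sum_{k\le K}\xi_k\to E\xi_1$ almost surely.*

Theorem 2(b) follows from Theorem 4 and so is not new. We include it because it comes from the same estimate as Theorem 2(a). Conditions (1.1)–(1.3) allow arbitrarily slow convergence, as an example of Sellke in ADS shows, and under them alone Theorem 4 does not cover even bounded $f$. Theorems 2(a) and 3 assume no rate. Theorem 1(b) shows that the moment required by Theorem 4 in the geometric case cannot be lowered for convex schedules. To our knowledge Theorems 1, 2(a) and 3 are new.

Averages along subsequences have also been studied extensively for general measure preserving systems; Daskalakis, Mirek and Wierdl (2026) give a recent account.

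- For mixing systems, convergence in mean holds along every schedule (Blum and Hanson (1960)).
- Along $2^k$, almost sure convergence fails for some indicator function in every aperiodic system (Akcoglu et al. (1996)).
- Along $k^2$, it holds in $L^p$ for $p>1$ (Bourgain (1989)) and fails in $L^1$ (Buczolich and Mauldin (2010)).

These counterexamples do not settle our question. Applied to a Markov shift, they produce a function of the entire path, and taking the path as the state destroys (1.2). The answers are in fact different: by Theorem 3(a) the schedule $2^k$ needs only a first moment, and by Theorem 3(b) and (c) so does $k^2$ for reversible chains and Gibbs samplers satisfying (1.1)–(1.3).

Section 2 contains the proofs of Theorems 1–3. Section 3 comments on the choice of schedule and on what remains open.

## 2 The Strong Law Along Convex Schedules

In Section 2.1 we construct the examples. The chain makes rare, long, deterministic excursions. On each excursion $f$ is supported on a set which contains long arithmetic progressions for many different Fibonacci gaps at once.

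In Section 2.2 we reduce the positive results to an upper bound on $\limsup S_K$. Section 2.3 obtains this bound by regeneration and proves Theorem 2. Section 2.4 proves Theorem 3.

### 2.1 Proof of Theorem 1

Let $\varphi=(1+\sqrt5)/2$, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. We use the elementary facts
$$|F_j\varphi-F_{j+1}|=\varphi^{-j},\qquad \varphi^{j-2}\le F_j\le\varphi^{j-1},\qquad \text{g.c.d.}(F_j,F_{j+1})=1.\tag{2.1}$$
Given positive integers $L_1\le L_2\le\cdots$, consider the convex schedule whose $j$th *stage* consists of $L_jF_j$ gaps equal to $F_j$. The number of observations in the first $j$ stages is
$$K_j=\sum_{i\le j}L_iF_i\le3L_jF_j.$$

**Lemma 1** *Let $s\ge8$ be an integer such that $L_j=L$ for $3s\le j<4s$. Put $\ell=2F_{3s}^2$ and $\delta=\varphi^{-2s}$. There are a set $R\subset\{0,\ldots,\ell-1\}$ and a finite set $B$ of positive integers such that*
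$$|R|\le5\delta\ell,\qquad |B|\ge sL\ell/56,$$
*and such that for each $t\in B$ there is a $K$ with*
$$\frac1K\,\#\{k\le K:n_k-t\in R\}\ge\frac{\delta}{3L}.\tag{2.2}$$

**Proof** Write $q=F_{3s}$ and define
$$R=\{0\le i<2q^2:\langle i\varphi\rangle\le2\delta\},\qquad R'=\{0\le i<q^2:\langle i\varphi\rangle\le\delta\}.$$
By (2.1), $|i\varphi-iF_{3s+1}/q|<1/q$ for $0\le i<q$, and $iF_{3s+1}$ runs through all residues modulo $q$. Hence, for $\eta\le1/4$, any $q$ consecutive integers include between $2\eta q-3$ and $2\eta q+3$ values of $i$ with $\langle i\varphi\rangle\le\eta$. Since $\delta q\ge\varphi^{s-2}>3$, we get
$$|R|\le10\delta q^2=5\delta\ell,\qquad |R'|\ge\delta q^2.$$

Fix $j$ with $3s+2\le j<4s$. Then $2q\le F_j\le\varphi^sq$, so that
$$\delta F_j\ge1,\qquad \delta F_j^2\le q^2,\qquad \ell\le F_j^2/2.$$
Call a residue class modulo $F_j$ *rich* if it meets $R'$. If $i\in R'$ and $0\le a\le\delta F_j$, then $i+aF_j<2q^2$ and $\langle(i+aF_j)\varphi\rangle\le\delta+a\varphi^{-j}\le2\delta$. Thus every rich class contains at least $\delta F_j$ points of $R$.

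Next suppose that $i$ and $i+aF_j$ both lie in $R'$, with $a\ge0$. Then $a<q^2/F_j\le F_j/4$, so $a\varphi^{-j}<1/2$ and
$$a\varphi^{-j}=\langle aF_j\varphi\rangle\le2\delta.$$
This gives $a\le6\delta F_j$. A class therefore contains at most $7\delta F_j$ points of $R'$, and there are at least $q^2/(7F_j)$ rich classes.

Put $N=n_{K_{j-1}}$. The sampling times in stage $j$ are the integers in $(N,N+LF_j^2]$ congruent to $N$ modulo $F_j$. Let $B^{(j)}$ consist of the integers $t\in(N,N+LF_j^2/2]$ for which the class of $N-t$ is rich. This interval contains at least $LF_j/3$ full periods, so $|B^{(j)}|\ge Lq^2/21$.

For $t\in B^{(j)}$, the interval $[t,t+\ell)$ lies within stage $j$, and at least $\delta F_j$ sampling times of that stage belong to $t+R$. This is (2.2) with $K=K_j$. The $s-2$ sets $B^{(j)}$ are disjoint, so their union $B$ has at least $(s-2)L\ell/42\ge sL\ell/56$ elements. ◇

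The important feature is the factor $s$ in the size of $B$, which is of order $\log(1/\delta)$.

**Proof of Theorem 1** For (a), take $L_j=1$ and $w(y)=\log y$. For (b), take $L_j=2^{3^{j^*}}$, where $j^*$ is the least power of 2 exceeding $j$, and $w(y)=\log\log y$. Let $s\ge8$ range over powers of 2. Lemma 1 applies with $L=L(s)$, where $L(s)=1$ in (a) and $L(s)=2^{81^s}$ in (b).

For a positive integer $r$, put $H(r,s)=3rL(s)\varphi^{2s}$. For fixed $r$ we have $w(H(r,s))\le5s$ for all large $s$. Given a large $y$, choose $s$ with $H(r,s)\le y<H(r,2s)$. Then
$$\psi(H(r,s))/s\le10\,\psi(y)/w(y).$$
By the hypothesis on $\psi$, we can therefore choose $s_r$ so that $H_r=H(r,s_r)$ satisfies
$$r\psi(H_r)/s_r\le2^{-r}.\tag{2.3}$$
In particular $s_r\ge2^r$. Let $\ell_r,R_r,B_r$ be given by Lemma 1 with $s=s_r$, and set
$$p_r=\frac1{s_rL(s_r)\ell_r}.$$
Then $\sum p_r\ell_r\le1$ and $\sum p_r\le1/2$.

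The states of the chain are $0$ and the pairs $(r,i)$ with $r\ge1$ and $0\le i<\ell_r$. From $0$ the chain moves to $(r,0)$ with probability $p_r$, and otherwise stays at $0$. From $(r,i)$ it moves to $(r,i+1)$, except that from $(r,\ell_r-1)$ it returns to $0$. This chain is irreducible, aperiodic and positive recurrent, with $\pi(r,i)=\pi(0)p_r$. Conditions (1.1)–(1.3) hold with $A=\{0\}$ and $m=1$.

Let $f(r,i)=H_r$ for $i\in R_r$, and let $f=0$ elsewhere. By Lemma 1 and (2.3),
$$\pi(f\psi(f))\le\sum_rp_r|R_r|H_r\psi(H_r)\le15\sum_r r\psi(H_r)/s_r<\infty.$$

Let $G_t$ be the event that $X_t=(r,0)$ for some $r$ with $t\in B_r$. On this event (2.2) gives $S_K(f)\ge r$ for some $K$. Each $B_r$ is finite, so (1.5) will follow if infinitely many $G_t$ occur almost surely. We have
$$P_x(G_t\mid X_0,\ldots,X_{t-1})=b_tI(X_{t-1}=0),\qquad b_t=\sum_rp_rI(t\in B_r).$$
Also $\sum_tb_t=\sum_rp_r|B_r|=\infty$, because each term of the last sum is at least $1/56$. By the conditional Borel–Cantelli lemma, it is enough to show that $\sum_tb_tI(X_{t-1}=0)=\infty$ almost surely.

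For every event $G$,
$$P_x(G\cap\{X_t=0\})\to\pi(0)P_x(G).$$
For events depending on finitely many coordinates this follows from $P^n(y,0)\to\pi(0)$, and it extends to all events by approximation. Take $G=\{\sum_tb_tI(X_{t-1}=0)\le c\}$. Then $\sum_tb_tP_x(G\cap\{X_{t-1}=0\})\le c$, which forces $P_x(G)=0$. Since $c$ is arbitrary, (1.5) is proved.

In case (b), $\ell_r\le81^{s_r}$, so $\sum_rp_r2^{\ell_r}<\infty$. Define $V(0)=1$ and $V(r,i)=2^{\ell_r-i}$. Then $PV=V/2$ away from $0$, $PV(0)<\infty$, and $\pi(V)<\infty$. For an irreducible aperiodic chain this drift condition bounds the left side of (1.4) by $CV(x)\theta^n$ with $\theta<1$ (Meyn and Tweedie (1993), Theorem 15.0.1). The chain is thus geometrically ergodic.

Finally, let $Q_2$ be the deterministic move that fixes $0$ and exchanges $(r,i)$ with $(r,\ell_r-1-i)$. Put $Q_1=PQ_2$, so that $P=Q_1Q_2$. The move $Q_1$ exchanges $(r,i)$ with $(r,\ell_r-2-i)$ for $i\le\ell_r-2$. It takes $0$ to $(r,\ell_r-1)$ with probability $p_r$, and takes that state to $0$ with probability 1. Both $Q_1$ and $Q_2$ satisfy detailed balance with respect to $\pi$. ◇

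**Remark 1** No polynomial moment of the return time removes the need for $L\log L$. For a positive integer $a$, take $L_j=2^{aj^*}$. Then $\log H(r,s)\le(3a+1)s$ for large $s$, so the proof of (a) applies to this schedule. Since $L(s_r)\ge\ell_r^{a/2}$, the return time to $0$ has a finite moment of order $1+a/2$.

### 2.2 Reduction to an Upper Bound

For the rest of Section 2 we assume (1.1)–(1.3), take the schedule to be convex, and start the chain from $\pi$. An event of probability 1 then has $P_x$-probability 1 for $\pi$-almost all $x$. By (1.4) the stationary chain is mixing, so each sequence $\{X_{c+kd}:k\ge0\}$ with $d\ge1$ is ergodic.

**Lemma 2** *For every integrable $h$,*
$$W_K(h)=\frac1K\sum_{k=1}^K\frac1{d_k}\sum_{n_{k-1}<n\le n_k}h(X_n)\to\pi(h)\quad\text{almost surely.}$$

**Proof** We may assume $\pi(h)=0$. With $\sigma(n)=\sum_{i=1}^nh(X_i)$, summation by parts gives
$$KW_K(h)=\sum_{k<K}\Big(\frac1{d_k}-\frac1{d_{k+1}}\Big)\sigma(n_k)+\frac{\sigma(n_K)}{d_K}.$$
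The coefficients are nonnegative and sum to $1/d_1$. If $\sigma(n)$ is replaced by $n$, the right side becomes $K$. By Birkhoff's theorem, for each $\eta>0$ there is a finite random $C$ with $|\sigma(n)|\le\eta n+C$ for all $n$. Hence $|W_K(h)|\le\eta+C/K$. ◇

**Lemma 3** *The strong law holds for bounded $f$. It holds for an integrable $f$ if there is a constant $C$ such that*
$$\limsup_KS_K(h)\le C\pi(h)\quad\text{almost surely}\tag{2.4}$$
*for each of the functions $h=|f|I(|f|>b)$, $b=1,2,\ldots$.*

**Proof** The second assertion follows from the first by truncating at $b$ and letting $b\to\infty$. For the first, suppose $|f|\le1$ and $\pi(f)=0$. Bounded gaps are eventually constant, and then Birkhoff's theorem applies. So assume $d_k\to\infty$, and put
$$V_k=\frac1{d_k}\sum_{n_{k-1}<n\le n_k}P^{n_k-n}f(X_n).$$
The variables $f(X_{n_k})-V_k$ are bounded martingale differences for the filtration $\sigma(X_n:n\le n_k)$, so their averages tend to 0 almost surely.

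Let $f_v^*=\sup_{i\ge v}|P^if|$. Then
$$|V_k|\le\frac v{d_k}+\frac1{d_k}\sum_{n_{k-1}<n\le n_k}f_v^*(X_n).$$
Lemma 2 gives $\limsup|S_K(f)|\le\pi(f_v^*)$. By (1.4) and bounded convergence, $\pi(f_v^*)\to0$ as $v\to\infty$. ◇

### 2.3 Proof of Theorem 2

We use the splitting construction of Athreya and Ney (1978) and Nummelin (1978). We may assume $\epsilon<1$. Fix $a\in\{0,\ldots,m-1\}$ and let $Z_u=X_{a+mu}$. The law of this chain can be generated as follows. When $Z_u\in A$, with probability $\epsilon$ draw $Z_{u+1}$ from $\rho$ and call $u+1$ a regeneration time, and otherwise draw it from $(P^m(Z_u,\cdot)-\epsilon\rho)/(1-\epsilon)$. Outside $A$, use $P^m$.

Stationarity and (1.1) give $\pi(A)>0$, so $Z$ visits $A$ infinitely often. The regeneration times $1\le\tau_1<\tau_2<\cdots$ are therefore all finite. The *tours* $(Z_u:\tau_i\le u<\tau_{i+1})$ are i.i.d. and independent of $\tau_1$, and their law does not depend on $a$. Write $(Z'_0,\ldots,Z'_{T-1})$ for a generic tour.

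Each $u\ge1$ is a regeneration time with probability $1/\mu$, where $\mu=1/(\epsilon\pi(A))$. For integrable $h\ge0$, decomposing at the last regeneration gives
$$E[h(Z_u);\tau_1\le u]=\mu^{-1}\sum_{v<u}E[h(Z'_v);T>v].$$
Letting $u\to\infty$, we obtain
$$E\sum_{v<T}h(Z'_v)=\mu\,\pi(h),\qquad ET=\mu.\tag{2.5}$$

A *profile of length $\ell$* is a function $g:\mathbb Z\to[0,\infty)$ which vanishes outside $[0,\ell)$. Write $\|g\|=\sum_ig(i)$. A tour and a function $h\ge0$ define a profile $g_h$ of length $mT$, with $g_h(mv)=h(Z'_v)$ for $0\le v<T$ and $g_h=0$ elsewhere. For $j\ge0$ let $I_j=\{k:2^j\le k<2^{j+1}\}$, and define
$$Y_j(t,g)=2^{-j}\sum_{k\in I_j}g(n_k-t),\qquad \Gamma_j(g)=\sum_{t\ge1}\min\{1,Y_j(t,g)\}^2,\qquad\Gamma(g)=\sum_{j\ge0}\Gamma_j(g).$$
Thus $Y_j(t,g)$ is what a tour beginning at time $t$ contributes to the average over $I_j$. Clearly
$$\Gamma_j(g)\le\sum_tY_j(t,g)\le\|g\|.\tag{2.6}$$

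**Proposition 1** *If $f$ is integrable and $E\,\Gamma(g_{|f|})<\infty$, then the strong law holds for $f$.*

**Proof** Let $0\le h\le|f|$, so that $E\,\Gamma(g_h)<\infty$. We prove (2.4) with $C=2m\mu$.

Fix $a$. Let $t_i=a+m\tau_i$, let $g^{(i)}$ be the profile of $h$ on the $i$th tour, and put $U_{ij}=Y_j(t_i,g^{(i)})$. For all large $j$,
$$2^{-j}\sum_{k\in I_j,\ n_k\equiv a\ (\mathrm{mod}\ m)}h(X_{n_k})=\sum_iU_{ij}.\tag{2.7}$$
The $t_i$ are distinct positive integers, and $g^{(i)}$ is independent of $t_i$. Hence
$$E\sum_{i,j}\min\{1,U_{ij}\}^2\le E\,\Gamma(g_h)<\infty.\tag{2.8}$$
In particular, almost surely only finitely many $U_{ij}$ exceed 1.

Let $c_j(t)=E\min\{1,Y_j(t,g_h)\}$ and
$$\zeta_j=\sum_i\big(\min\{1,U_{ij}\}-c_j(t_i)\big).$$
The terms vanish for $i>n_{2^{j+1}}$. They are martingale differences in $i$, because $t_i$ is determined by $\tau_1$ and the earlier tours. Thus (2.8) gives $\sum_jE\zeta_j^2<\infty$, and $\zeta_j\to0$ almost surely. By (2.5) and (2.6),
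$$\sum_ic_j(t_i)\le\sum_{t\ge1}c_j(t)\le E\|g_h\|=\mu\pi(h).$$
The upper limit of (2.7) is therefore at most $\mu\pi(h)$ almost surely.

This conclusion concerns only the law of $Z$, so it holds for the original chain and every $a$. Summing over $a$ gives $\limsup_j2^{-j}\sum_{k\in I_j}h(X_{n_k})\le m\mu\pi(h)$. For $2^J\le K<2^{J+1}$ we have $S_K(h)\le2^{-J}\sum_{j\le J}\sum_{k\in I_j}h(X_{n_k})$, and (2.4) follows. Lemma 3 completes the proof. ◇

It remains to estimate $\Gamma$, which is a deterministic problem. Put $N_j=n_{2^j}$. Convexity gives
$$N_{j+1}\ge2N_j,\qquad d_{2^j}\ge N_j/2^j\ge1.$$
Since $Y_j(t,g)=0$ for $t>N_{j+1}$, we have $\Gamma_j(g)\le N_{j+1}$. Using (2.6) for the largest $j$ with $N_j\le\ell$ and this bound for the smaller ones, we obtain
$$\sum_{j:N_j\le\ell}\Gamma_j(g)\le2\ell+\|g\|.\tag{2.9}$$

**Lemma 4** *For every profile $g$ of length $\ell$,*
$$\Gamma(g)\le2\ell+\sum_ig(i)\big(11+2\log_2^+\min\{g(i),\ell\}\big).$$

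**Proof** By (2.9) we need only consider $j$ with $N_j>\ell$. For these $j$ put $\eta_j=2^{-j}+\ell/N_j$. Then
$$\eta_{j+1}\le\eta_j/2,\qquad\eta_j\le2,\qquad\eta_j\le2\ell\,2^{-j}.\tag{2.10}$$
The times $n_k$, $k\in I_j$, are at least $N_j/2^j$ apart, so at most $2^j\eta_j$ of them lie in any interval $[t,t+\ell)$.

Split $g=g'+g''+g'''$ according as $g(i)\le1/\eta_j$, $\ 1/\eta_j<g(i)\le2^j$, or $g(i)>2^j$. Then
$$\min\{1,Y_j(t,g)\}^2\le2Y_j(t,g')^2+2Y_j(t,g'')+I\big(Y_j(t,g''')>0\big).$$
The Cauchy–Schwarz inequality gives $Y_j(t,g')^2\le\eta_jY_j(t,(g')^2)$. Each point in the support of $g'''$ makes the last indicator equal to 1 for at most $2^j$ values of $t$. Summing over $t$ and using (2.6),
$$\Gamma_j(g)\le\sum_i\Big[2\eta_jg(i)^2I\big(\eta_jg(i)\le1\big)+2g(i)I\big(1/\eta_j<g(i)\le2^j\big)+2^jI\big(2^j<g(i)\big)\Big].$$

Now fix $i$ and sum over $j$. The first and third terms are dominated by geometric series, and contribute at most $4g(i)$ and $2g(i)$. When the middle term is nonzero, (2.10) gives
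$$1<\eta_jg(i)\le2\min\{g(i),\ell\}.$$
Since $\eta_j$ at least halves at each step, this happens for at most $2+\log_2^+\min\{g(i),\ell\}$ values of $j$. Adding (2.9) proves the lemma. ◇

**Proof of Theorem 2** For (a), Lemma 4 and (2.5) give
$$E\,\Gamma(g_{|f|})\le2m\mu+\mu\,\pi\big(|f|(11+2\log_2^+|f|)\big)<\infty,$$
and Proposition 1 applies.

For (b), note that $\pi=\pi P^m\ge\epsilon\pi(A)\rho$, so $\rho(M)<\infty$. The renewal sequence associated with $T$ is $u_n=\epsilon\int P^{m(n-1)}(x,A)\rho(dx)$, $n\ge1$, and it therefore converges geometrically fast to $1/\mu>0$. Kendall's theorem (Meyn and Tweedie (1993), Theorem 15.1.1) states that this implies $Ee^{cT}<\infty$ for some $c>0$.

Considering separately $y\le e^{cT/2}$ and $y>e^{cT/2}$, we have for $y\ge0$
$$y\log(mT)\le e^{cT/2}\log(mT)+y\log^+\big((2m/c)\log^+y\big).$$
Put $y=|f(Z'_v)|$, sum over $v<T$, and use (2.5). This gives $E\big[\|g_{|f|}\|\log(mT)\big]<\infty$. Lemma 4 and Proposition 1 again apply. ◇

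### 2.4 Proof of Theorem 3

For divisible gaps the logarithm in Lemma 4 can be removed.

**Lemma 5** *If $d_k$ divides $d_{k+1}$ for every $k$, then $\Gamma(g)\le2\ell+19\|g\|$ for every profile $g$ of length $\ell$.*

**Proof** Let $\gamma_k(i)$ be the sum of $g$ over the residue class of $i$ modulo $d_k$. It is nonincreasing in $k$. Hence there is an integer $\kappa(i)\ge0$ such that $\gamma_k(i)>k$ exactly when $k\le\kappa(i)$.

Call $t\in(n_{k-1},n_k]$ *heavy* if $\gamma_k(n_k-t)>k$, and *light* otherwise. As $t$ runs through this interval, $n_k-t$ runs once through the residues modulo $d_k$. The total number of heavy $t$ is therefore
$$\sum_k\#\{c\bmod d_k:\gamma_k(c)>k\}=\sum_ig(i)\sum_{k\le\kappa(i)}\frac1{\gamma_k(i)}\le\|g\|,$$
because $\gamma_k(i)>\kappa(i)$ for $k\le\kappa(i)$. An interval $[t,t+\ell)$ meets at most two of the intervals $[N_j,N_{j+1})$ with $N_j>\ell$. So the heavy $t$ contribute at most $2\|g\|$ to $\sum_{j:N_j>\ell}\Gamma_j(g)$.

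For $k'\ge k$ we have $n_{k'}\equiv n_k\pmod{d_k}$. It follows that $\gamma_k(n_k-t)$ is nonincreasing in $k$, and that
$$\sum_{k'\ge k}g(n_{k'}-t)\le\gamma_k(n_k-t).$$
Expanding the square, and using $4^{-j}\le4/k^2$ for $k\in I_j$, we get
$$Y_j(t,g)^2\le8\sum_{k\in I_j}k^{-2}g(n_k-t)\,\gamma_k(n_k-t).$$
If $t$ is light and $n_k\ge t$, monotonicity gives $\gamma_k(n_k-t)\le k$, that is, $k>\kappa(n_k-t)$. Therefore
$$\sum_{t\text{ light}}\sum_jY_j(t,g)^2\le8\sum_ig(i)\sum_{k>\kappa(i)}\frac{\gamma_k(i)}{k^2}\le16\|g\|,$$
since $\gamma_k(i)\le\kappa(i)+1$ for $k>\kappa(i)$. Adding (2.9) finishes the proof. ◇

For parts (b) and (c) we compare each retained observation with the discarded ones just before it. Altmeyer and Chorowski (2018) make such an $L^2$ comparison for equally spaced observations of a process with a normal generator. To allow unequal gaps and nonnormal $P$, we use the martingale decomposition of McLeish (1975) in reversed time, which is the direction in which convexity helps.

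**Proposition 2** *Suppose that, in operator norm on $L^2(\pi)$,*
$$\|P^n-P^{n+2}\|\le C_0/(n+1)\quad\text{for all }n\ge0.\tag{2.11}$$
*Then the strong law holds for every integrable $f$.*

**Proof** Let $J_k$ be the set of integers in $(n_{k-1},n_k]$ with the same parity as $n_k$, so that $|J_k|\ge d_k/2$. For $h\in L^2(\pi)$ put
$$D_k=D_k(h)=h(X_{n_k})-\frac1{|J_k|}\sum_{n\in J_k}h(X_n).$$
We first show that
$$E\Big(\sum_{k\le K}D_k\Big)^2\le CK\|h\|_2^2,\tag{2.12}$$
where $C$, like $C_1$ and $C_2$ below, depends only on $C_0$.

Let $\mathcal G_l=\sigma(X_n:n\ge n_l)$, and let $P^*$ be the adjoint of $P$, which also satisfies (2.11). For $n\le n_l$ the Markov property gives
$$E(h(X_n)\mid\mathcal G_l)=(P^*)^{n_l-n}h(X_{n_l}).$$
For $l>k$, convexity gives $n_l-n_k\ge(l-k)d_k$. Telescoping (2.11) over fewer than $d_k/2$ steps, we find
$$\|E(D_k\mid\mathcal G_l)\|_2\le\frac{d_k}2\cdot\frac{C_0\|h\|_2}{n_l-n_k}\le\frac{C_0\|h\|_2}{2(l-k)}.$$
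Together with $\|D_k\|_2\le2\|h\|_2$, this yields $\|E(D_k\mid\mathcal G_{k+r-2})\|_2\le C_1\|h\|_2/r$ for all $r\ge1$.

Put
$$D_{k,r}=E(D_k\mid\mathcal G_{k+r-2})-E(D_k\mid\mathcal G_{k+r-1}).$$
Since $D_k$ is $\mathcal G_{k-1}$-measurable, $D_k=\sum_{r\ge1}D_{k,r}$ in $L^2$. The variables $D_{k,r}$ and $D_{k',r'}$ are orthogonal unless $k+r=k'+r'$. Thus $\sum_{r\ge r_0}\|D_{k,r}\|_2^2\le C_1^2\|h\|_2^2/r_0^2$, and summing over dyadic ranges of $r$ gives
$$\sum_rr^{3/2}\|D_{k,r}\|_2^2\le C_2\|h\|_2^2.$$
Grouping terms by the value of $k+r$ and applying the Cauchy–Schwarz inequality within each group,
$$\Big\|\sum_{k\le K}D_k\Big\|_2^2\le\Big(\sum_rr^{-3/2}\Big)\sum_{k\le K}\sum_rr^{3/2}\|D_{k,r}\|_2^2.$$
This proves (2.12).

Now let $h\ge0$ be merely integrable, and put $h_j=\min\{h,2^j\}$. Then
$$\sum_j2^j\pi(h>2^j)<\infty,\qquad\sum_j2^{-j}\|h_j\|_2^2<\infty.$$
By the first sum and the Borel–Cantelli lemma, almost surely $S_{2^j}(h)=S_{2^j}(h_j)$ for all large $j$. By the second sum and (2.12), $2^{-j}\sum_{k\le2^j}D_k(h_j)\to0$ almost surely. Hence $S_{2^j}(h)\le2W_{2^j}(h)+o(1)$. Since $S_K(h)\le2S_{2^j}(h)$ for $2^{j-1}<K\le2^j$, Lemma 2 gives (2.4) with constant 4. Lemma 3 completes the proof. ◇

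**Proof of Theorem 3** Part (a) follows from Lemma 5, (2.5) and Proposition 1.

In case (b), $P$ is a self-adjoint contraction, so
$$\|P^n-P^{n+2}\|\le\sup_{|y|\le1}|y|^n(1-y^2)\le\frac2{n+2}.$$

In case (c), each coordinate update is a conditional expectation, so $P$ is a finite product of orthogonal projections on $L^2(\pi)$. Every such product satisfies $\sup_nn\|P^n-P^{n+1}\|<\infty$; see Cohen (2007) and Remark 4.2(b) of Badea and Seifert (2016).

In both cases (2.11) holds, and Proposition 2 applies. ◇

## 3 Remarks on the Choice of Schedule

For a chain satisfying (1.1)–(1.3), Theorem 3 gives a simple rule. If the thinning interval is to grow according to a plan fixed in advance, enlarge it by integer factors, for example by doubling. The strong law of ADS then survives for every integrable function. For a reversible chain or a Gibbs sampler, any convex schedule will do. The last assertion of Theorem 1 shows that this freedom does not extend to arbitrary cycles of two reversible moves.

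Convexity cannot simply be omitted from Theorems 2(a) and 3(b), even for bounded functions. The following example is in the spirit of Berbee (1987). On $\{0,1,2,\ldots\}$, move from $0$ to $r\ge1$ with probability $2^{-r}r^{-2}$, move from $r$ to $0$ with probability $2^{-r}$, and otherwise stay in place. This chain is reversible, with $\pi(r)=\pi(0)r^{-2}$. Retain $2^j$ consecutive observations starting at time $t_j$, where $t_{j+1}>t_j+2^j$ is chosen so that
$$\int\sup_C|P^{t_{j+1}-t_j}(x,C)-\pi(C)|\,\pi(dx)\le2^{-j}.$$
Since $\sum_j\pi\{r:r\ge j\}=\infty$, the conditional Borel–Cantelli lemma shows that $X_{t_j}\ge j$ infinitely often. On each such occasion the chain stays in place throughout the $j$th batch with conditional probability at least $1/4$. Almost surely, then, infinitely many batches contain no visit to $0$. Each batch is more than half of the sample collected so far, so the observed frequency of $0$ does not converge to $\pi(0)$.

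Our moment conditions are exact for the class of all convex schedules, and for the particular schedules in Theorem 1. We have not found the exact condition for every individual schedule. For $n_k=k^2$, Theorem 2 shows that $L\log L$ suffices. We do not know whether a first moment suffices for every chain satisfying (1.1)–(1.3).
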